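# One Lottery per Token: Symmetry Breaking in the Learning Dynamics of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which induction circuits a Transformer learns from a random initialization. Recent work shows that training preserves a low-dimensional manifold of token-symmetric weights, and leaves open whether nearby trajectories follow it. We study attention-only softmax Transformers of any fixed depth and number of heads, with all layers trained together on associative recall with long contexts and a large vocabulary. We prove that exactly one previous-token head forms, and that the later heads then *partition the vocabulary*. Almost every token is served by one induction head, the one in which a specific weight was largest at initialization. The trained model has vanishing loss, while its projection onto the manifold has the loss of uniform guessing. This happens for initialization scales polynomially above $n^{-1/2}$, where $n$ is the number of pairs in the context. The exponent is sharp: just below it, all induction heads share all tokens and the projection preserves the loss.

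## 1 Introduction

An induction circuit pairs a previous-token head with a later head that matches and copies [2]. A deep Transformer contains many such pairs, and trained models typically use several induction heads [3]. A predictive theory of learning should say which pairs will be used, and for what.

Musat et al. [1] propose to study this on the **Invariant Manifold of Inductive Reasoning (IMIR)**, a space of weights that treat all tokens alike. They prove that a trajectory started on the IMIR stays on it (see also [8, 9]). Three questions remain. ① **Attraction.** A random initialization lies off the IMIR, and the evidence that training approaches it is empirical. ② **Circuit competition.** Their experiments show that the initialization selects among competing circuits, but give no rule for the outcome. ③ **Winning tickets.** It is unknown whether the weights that will carry the solution [4] can be recognized before training.

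Earlier analyses of induction heads do not settle these questions, because they train components in stages [5, 6, 7] or follow a few scalar parameters [8, 16]. Competition between heads is better understood in simpler attention models [10, 11, 12, 13]. The closest result is due to Chen et al. [10]. For one attention layer with a structured initialization, they prove that each task of a multi-task regression problem goes to one head, selected by the initialization. Singh et al. [3] suggest from experiments that induction heads race one another, following [14], and Varre et al. [15] analyze how softmax training amplifies initial differences.

Our central contribution is a **selection law for induction circuits**, proved from Gaussian initialization with all layers trained together. The race is run once for the previous-token head, and then *separately for every token*, although the data contain a single task and all tokens are exchangeable.

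Section 2 describes the setting. In Section 3.1 we find the emergence time and the previous-token head. In Section 3.2 we identify the induction head of each token from the initial weights (addressing ② and ③). In Section 3.3 we locate the initialization scale at which the IMIR stops describing the trained model (addressing ①). Appendix A contains the complete proofs.

## 2 An Inductive Task with Many Solutions

### 2.1 In-Context Associative Recall

A prompt has $n$ blocks of two tokens followed by a query, so its length is $N=2n+1$:
$$[w_1\,w_2]\ \cdots\ [w_{2n-1}\,w_{2n}]\ [w_N]\ \longrightarrow\ y .$$
The tokens $w_1,\dots,w_{2n}$ are drawn uniformly without replacement from a vocabulary of size $V$. Independently, a block $q$ is drawn from any distribution on the last $k$ blocks. With $i_*=2q-1$ and $j_*=2q$, the query is $x=w_N=w_{i_*}$ and the target is $y=w_{j_*}$.

### 2.2 Transformer Architecture

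There are $L$ layers with $H$ heads each. We write $g\prec h$ if head $g$ is in an earlier layer than head $h$. The $m=(L-1)H$ heads outside the first layer are called **upper** heads.

As in [1], key and query matrices are merged, and fixed value maps write into orthogonal subspaces. The residual stream then has one component for each **path** $S=(h_1\succ\dots\succ h_r)$. This component mixes positions through the product of attention matrices $T^S=A^{h_1}\cdots A^{h_r}$, with $T^\emptyset=I$. We write $hS$ for $S$ with $h$ prepended.

For each pair of paths $S,S'$ below it, head $h$ has a matrix $W^{h,S,S'}\in\mathbb R^{V\times V}$ and two positional scalars. Each path also has an output matrix $U^S\in\mathbb R^{V\times V}$. The model is
$$K^{h,S,S'}_{ii'}=W^{h,S,S'}_{w_iw_{i'}}+\lambda^{h,S,S'}\mathbf 1[i'=i]+\mu^{h,S,S'}\mathbf 1[i\text{ even},\ i'=i-1],$$
$$s^h=\sum_{S,S'}T^SK^{h,S,S'}(T^{S'})^\top,\qquad A^h=\operatorname{softmax}(s^h),\qquad z_v=\sum_{S,i}T^S_{Ni}\,U^S_{vw_i}.$$
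The softmax is row-wise and causal. The loss on a prompt is $\ell=-z_y+\log\sum_ve^{z_v}$.

This is the architecture of [1] with one-hot tokens and with all positional weights restricted to the positional directions of the IMIR. The token matrices are unrestricted.

### 2.3 Circuit Units and the Invariant Manifold

Following [1], we name the units of the induction circuit formed by $g\prec h$:
$$\alpha_g=\mu^{g,\emptyset,\emptyset},\qquad \beta_{hg}(x)=W^{h,\emptyset,(g)}_{xx},\qquad \gamma_h(y)=U^{(h)}_{yy}.$$
They respectively attend to the previous token, match the query, and copy the answer.

On the IMIR, every $W$ and $U$ is a multiple of the identity plus a constant matrix, which no softmax sees. The orthogonal projection $\Pi$ onto the IMIR averages the diagonal and the off-diagonal entries of each matrix separately. If the vocabulary carries a pairing, as in [1], paired entries are averaged as a third class, and our proofs are unchanged.

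## 3 Symmetry Breaking in Learning Dynamics

We fix $L$ and $H$ with $m\ge2$, constants $\kappa\in(0,\frac23)$ and $\delta>0$, and let $n\to\infty$. We make four assumptions.

1. **Large vocabulary.** $n^{C_0}\le V\le n^{C_1}$, where $C_0=C_0(L,H)$ is sufficiently large and $C_1\ge C_0$ is arbitrary.
2. **Random initialization.** All entries of $W,\lambda,\mu$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma=n^{-\kappa}$, and $U=0$.
3. **Recent queries.** $1\le k\le n^{1-\kappa-\delta}$. The case $k=1$ is the query distribution analyzed in [8].
4. **Joint training.** All weights follow gradient flow on $\mathbb E\,\ell$, at rate $1$ for matrices and $1/V$ for scalars. A scalar thus has the same rate as the coefficient of a $V\times V$ identity matrix.

Our predictions use only the initial weights:
$$g_*=\arg\max_{g\text{ in layer }1}\alpha_g\big|_{t=0},\qquad h(x)=\arg\max_{h\text{ upper}}\beta_{hg_*}(x)\big|_{t=0},\qquad t_*=\Big(\frac{2\pi}m\Big)^{1/4}VN^{3/2}.$$
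We abbreviate $\beta_h=\beta_{hg_*}$. A time is **early** if $t\le(1-\delta)t_*$ and **late** if $(1+\delta)t_*\le t\le Vn^{C_1}$. The three theorems hold with probability $1-o(1)$ over the initialization, uniformly over the stated times, tokens and prompts.

### 3.1 One Previous-Token Head

**Theorem 1 (Emergence).** *The loss on every prompt is $\log V+o(1)$ at early times and $o(1)$ at late times. At late times $A^{g_*}_{j_*i_*}=1-o(1)$, while $A^g_{j_*i_*}=o(1)$ for every other head $g$.*

*Proof sketch.* Head $g$ gives the previous token attention close to $a_g=e^{\alpha_g}/(N+e^{\alpha_g})$. The units $\gamma_h(y)$ stay close to a common value $\gamma$, and the target logit is close to
$$\zeta(x)=\frac\gamma N\sum_h\exp\Big(\sum_{g\prec h}a_g\,\beta_{hg}(x)\Big).\tag{1}$$
The resulting equations for $\alpha_g$ blow up in finite time until the softmax saturates. Blow-up comes sooner when more heads can read from $g$, which favors the first layer, and sooner when $\alpha_g$ starts larger. The task is solved before a second head gets there. The full proof is in Appendix A. ∎

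### 3.2 The Role of Initialization: One Lottery per Token

**Theorem 2 (Selection law).** *Let $\kappa<\frac12$. Each upper head equals $h(x)$ for a fraction $\frac1m+o(1)$ of the tokens. There is a set of $(1-o(1))V$ tokens $x$ such that, at all late times,*
$$\beta_{h(x)}(x)=\big(\tfrac12+o(1)\big)\log n,\qquad \beta_h(x)=\big(\kappa+o(1)\big)\log n\quad\text{for }h\ne h(x).$$
*On every prompt whose query $x$ lies in this set:*

*(a) setting the single weight $\beta_{h(x)}(x)$ to zero raises the loss to $\log V+o(1)$;*

*(b) the loss remains $o(1)$ if all attention weights $W,\lambda,\mu$ are set to zero except $\alpha_{g_*}$ and the $V$ weights $\beta_{h(v)}(v)$.*

*Proof sketch.* By (1), once $a_{g_*}\approx1$ the gradient on $\beta_h(x)$ is proportional to $e^{\beta_h(x)}$. The variables $u_h=e^{-\beta_h(x)}$ therefore decrease at a common speed and keep their initial gaps, which have size about $\sigma$. Since $\gamma\asymp\sqrt n$, token $x$ is learned when the smallest $u_h$ reaches about $n^{-1/2}$. Its gradient then disappears, leaving the other heads at $u_h\approx\sigma$.

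The difficulty is that the deciding gaps are no larger than the other initial weights, of which there are order $V^2$. We show that their combined effect on the race is $o(\sigma)$. The full proof is in Appendix A. ∎

**Several circuits win at once.** Take three layers with one head each, the competition studied in [1]. The circuits on layers $(1,2)$ and $(1,3)$ each receive half of the vocabulary, and the circuit on layers $(2,3)$ does not form. Training constrained to the IMIR cannot produce this division.

**The ticket is visible at initialization.** The mask in (b) is computed before training. It depends on the signed values of the initial weights, so it differs from a mask based on their magnitudes.

### 3.3 When Does the Invariant Manifold Describe the Model?

**Theorem 3 (Sharp threshold).**

*(a) If $\kappa<\frac12$, then at late times the projected model has loss $\log V+o(1)$ on every prompt.*

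*(b) If $\frac12<\kappa<\frac23$, then at all times $t\le Vn^{C_1}$ the weights $\beta_h(x)$ agree up to $o(1)$ across all upper heads and all tokens. Applying $\Pi$ changes the loss on every prompt by $o(1)$.*

*Proof sketch.* The projection averages the $\beta_h(x)$ inside the exponential in (1). In case (a) it replaces one winner and $m-1$ losers by their geometric mean, which is polynomially too small. In case (b) the initial gaps are negligible compared with the final value of $u_h$. The full proof is in Appendix A. ∎

**Invariance does not give attraction.** In case (a), every weight starts within $o(1)$ of the IMIR. The trajectory then moves to entrywise distance of order $\log n$ from it, and remains there for any polynomial time. A circuit-detection method that first projects onto the IMIR, such as that of [1], loses essentially all of the improvement in loss at that step.

This does not contradict the experiments of [1], which use short contexts and mostly resampled token embeddings. The theorem also concerns the loss only: the target can keep the largest logit while receiving probability about $1/V$.

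## 4 Conclusion and Future Work

We obtained the emergence time of induction, the previous-token head, and the induction head of almost every token as explicit functions of the architecture and the initialization.

**A testable prediction.** Above the threshold, removing one induction head should damage a fixed subset of the vocabulary and spare the rest. Ablation scores averaged over tokens would hide this.

**Beyond our assumptions.** The results are asymptotic and concern population gradient flow with fixed embeddings and value maps. We do not treat $\kappa\ge\frac23$, the limit $t\to\infty$ at fixed $n$, or queries spread over the whole context. In the last case, longer paths contribute at leading order and may favor some layers over others.

## References

[1] T. Musat, T. Pimentel, N. Zucchet, T. Hofmann. Invariant learning dynamics of Transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.

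[2] C. Olsson et al. In-context learning and induction heads. *Transformer Circuits Thread*, 2022.

[3] A. K. Singh, T. Moskovitz, F. Hill, S. C. Y. Chan, A. M. Saxe. What needs to go right for an induction head? arXiv:2404.07129, 2024.

[4] J. Frankle, M. Carbin. The lottery ticket hypothesis. *ICLR*, 2019.

[5] A. Bietti, V. Cabannes, D. Bouchacourt, H. Jegou, L. Bottou. Birth of a Transformer: A memory viewpoint. *NeurIPS*, 2023.

[6] E. Nichani, A. Damian, J. D. Lee. How Transformers learn causal structure with gradient descent. *ICML*, 2024.

[7] S. Chen, H. Sheen, T. Wang, Z. Yang. Unveiling induction heads. arXiv:2409.10559, 2024.

[8] T. Musat, T. Pimentel, L. Noci, A. Stolfo, M. Sachan, T. Hofmann. On the emergence of induction heads for in-context learning. arXiv:2511.01033, 2025.

[9] F. D'Angelo, O. K. Yüksel, S. S. Narashiman, N. Flammarion. Induction heads interpolate n-grams. arXiv:2607.02800, 2026.

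[10] S. Chen, H. Sheen, T. Wang, Z. Yang. Training dynamics of multi-head softmax attention for in-context learning. *COLT*, 2024.

[11] O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in Transformers. arXiv:2602.19143, 2026.

[12] M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads. arXiv:2603.03993, 2026.

[13] A. T. Nguyen, A. Bair, Z. Kolter. Can capability enhancement be localized? arXiv:2610.21294, 2026.

[14] A. Saxe, S. Sodhani, S. Lewallen. The neural race reduction. *ICML*, 2022.

[15] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

[16] G. Reddy. The mechanistic basis of data dependence and abrupt learning in an in-context classification task. *ICLR*, 2024.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

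## Appendix A. Details of the Theoretical Results

We define a region of regular weights (A.1), estimate the forward pass and its derivatives there (A.2, A.3), and derive reduced equations (A.4). We then solve these equations and show that the trajectory stays regular (A.5, A.6). The theorems follow in A.7.

### A.1 Core Concepts

**Scales.** Put $\Lambda=\exp((\log n)^{3/4})=n^{o(1)}$. We write $f=\tilde O(g)$ if $|f|\le\Lambda^Cg$ for a constant $C$. For a small constant $c\in(0,\frac1{10})$, let
$$\bar\sigma=n^c\sigma,\qquad\varepsilon=n^{-c}\sigma,\qquad a'=\Lambda/(N\sigma).$$
Our assumptions allow us to choose $c$ so that
$$\sigma^2,\ \ k/n,\ \ \bar\sigma n^{-1/2},\ \ n^{c-1},\ \ n^ca'^2\ \le\ n^{-c}\varepsilon,\qquad\qquad \bar\sigma,\ \ n^ca'\ \le\ n^{-c}.$$
If $\kappa>\frac12$, we also require $\bar\sigma\sqrt n\le n^{-c}$.

**Reduced quantities.** A dot denotes differentiation in $\tau=t/V$. Brackets $\langle\cdot\rangle$ denote an average over tokens, and a hat denotes a maximum over heads or tokens. Let $\gamma$ be the average of all the $\gamma_h(y)$, and define
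$$a_g=\frac{e^{\alpha_g}}{N+e^{\alpha_g}},\quad b_h(x)=\sum_{g\prec h}a_g\beta_{hg}(x),\quad \nu_h=\frac{e^{b_h}}N,\quad\nu=\sum_h\nu_h,\quad\zeta=\gamma\nu,$$
$$R(z)=\frac V{V+e^z},\qquad\rho_h=\gamma\nu_hR(\zeta),\qquad\rho=\sum_h\rho_h,\qquad\rho^+=\rho+\langle\rho\rangle .$$
On a given prompt these are evaluated at the query. Set $\chi_g=0$ for first-layer heads and $\chi_g=\hat a$ for upper heads.

**Regular weights.** The scalars and the diagonal entries of the $W$'s, other than the $\alpha$'s and $\beta$'s, are called *auxiliary*. Weights are *regular* if the following hold.

- **(R1)** In absolute value, auxiliary weights are at most $\log\Lambda$, the $\alpha$'s and $\beta$'s are at most $\Lambda$, and off-diagonal entries of $W$ are at most $\Lambda\sigma$.
- **(R2)** $\alpha_g\ge-1$ for all $g$, and $\alpha_g\le\log\Lambda$ for upper $g$.
- **(R3)** $-1\le b_h(x)\le\log(\Lambda\sqrt n)$ and $0\le\gamma\le\Lambda\sqrt n$.
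- **(R4)** $|\gamma_h(y)-\gamma|\le\bar\sigma\gamma$, $\ |\langle\gamma_h\rangle-\gamma|\le\varepsilon\gamma$, and $|U^S_{yy}|\le\varepsilon\gamma$ for $|S|\ge2$. All remaining entries of $U$ are at most $\gamma V^{-1/2}$ in absolute value.
- **(R5)** $a_g\le a'$ for $g\ne g_*$, and off-diagonal entries of $W$ are within $V^{-1/2}$ of their initial values.

In particular $1/N\le\nu=\tilde O(n^{-1/2})$ and $\zeta=\tilde O(1)$. Lemmas 1–3 use only (R1)–(R4). The *clean model* is obtained by setting the off-diagonal entries of every $W$ to zero.

**Linked pairs.** A pair $(i,i')$ is *linked* if $i'=i$, if $i$ is even and $i'=i-1$, or if $\{i,i'\}=\{i_*,N\}$. The kernel $K^\circ$ of the clean model is supported on linked pairs, and $K-K^\circ$ has entries $\tilde O(\sigma)$. Each row and column contains $O(1)$ linked pairs, so for row vectors $u,v$,
$$uK^\circ v^\top=\tilde O\big(\min\{\|u\|_1\|v\|_\infty,\ \|u\|_\infty\|v\|_1\}\big).\tag2$$

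**The initialization.** We work on the following event, which has probability $1-o(1)$.

- All initial weights are at most $\sigma\log n$ in absolute value, and $|\langle\beta_{hg}\rangle|\le\varepsilon$.
- $\alpha_{g_*}$ exceeds the other first-layer $\alpha$'s by at least $\sigma/\log n$.
- For all but $o(V)$ tokens, $\beta_{h(x)}(x)$ exceeds the other $\beta_h(x)$ by at least $\sigma/\log n$. Each upper head equals $h(x)$ for a fraction $\frac1m+o(1)$ of the tokens.
- The off-diagonal part $\Xi$ of each $W$ has operator norm $O(\sqrt V)$.

The first three items follow from Gaussian tail and density bounds and the law of large numbers. For the last, a $V\times V$ matrix with independent centered entries of bounded subgaussian norm has operator norm $O(\sqrt V)$ with probability at least $1-2e^{-V}$ [17, Theorem 4.4.5]. This bound persists under (R5).

### A.2 Forward Pass

Let $X=\{i_*,j_*,N\}$ and $Z=\sum_SU^S_{yy}T^S_{Nj_*}$.

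**Lemma 1.** *On every prompt, and for $S\neq\emptyset$:*

*(a) If $j<N$, then $T^S_{ji}=\tilde O(1/j)$. The only exceptions are the entries $A^g_{j,j-1}=\tilde O(a_gN/j)$ with $j$ even and $g$ in the first layer.*

*(b) $T^S_{Ni}=\tilde O(1/N)$. The only exceptions are $A^h_{Nj_*}$, and $T^{(h,g)}_{Ni_*}$ with $g$ in the first layer. These are $\tilde O(\nu)$.*

*(c) $A^g_{j_*i_*}=a_g(1+\tilde O(\sigma+\chi_g))$ and $A^h_{Nj_*}=\nu_h(1+\tilde O(\sigma+\nu))$. In the clean model $\sigma$ may be replaced by $k/n$. If $|S|\ge2$, then $T^S_{Nj_*}=\tilde O(\nu k/n)$.*

*(d) $Z=\zeta(1+\tilde O(\bar\sigma+\nu))$ and $\ell=\log(1+Ve^{-\zeta})+o(1)$. Derivatives with respect to a kernel entry satisfy $-\partial\ell=R(Z)\,\partial Z+O(n^{-10}\rho)$.*

*Proof.* We prove (a)–(c) by induction on the layer. It suffices to treat single heads. Their column sums are then $\tilde O(1)$, and (a) and (b) for longer paths follow from $T^{hS}=A^hT^S$. The same product gives $T^{hS}_{Nj_*}=\tilde O(\nu/N+k/N^2)$ for $S\ne\emptyset$, since only $O(k)$ positions follow $j_*$.

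Off-diagonal weights contribute $\tilde O(\sigma)$ to each score, so consider $K^\circ$. In a row $j<N$, the vectors $T^S_{j\cdot}$ are $\tilde O(1/j)$ outside the block of $j$. By (2) and causality, the scores outside that block are $\tilde O(1/j)$. Inside it, the $\beta$'s multiply only $A^g_{jj}=\tilde O(1/j)$. These scores are therefore $O(\log\Lambda)+\tilde O(1/j)$, plus $\alpha_h$ at $(j,j-1)$ for even $j$. With (R2) this gives (a) for $j\ge\Lambda^C$, and (a) is trivial for smaller $j$.

At $(j_*,i_*)$, each term with $(S,S')\ne(\emptyset,\emptyset)$ is $\tilde O(\hat a)$, and first-layer heads have no such term. As $j_*=N-O(k)$, the first estimate of (c) follows. If the error $\tilde O(\chi_g)$ is not small, that estimate already follows from (a).

In row $N$, terms with $S\ne\emptyset$ are $\tilde O(\nu)$ by (2). Terms with $S=\emptyset$ involve only $T^{S'}_{ji_*}$ and $T^{S'}_{jN}$. They sum to $\tilde O(1/N)$ for $j\notin X$, to $O(\log\Lambda)$ for $j\in\{i_*,N\}$, and to $\sum_g\beta_{hg}(x)A^g_{j_*i_*}+\tilde O(1/N)$ for $j=j_*$. The softmax denominator is thus $N(1+\tilde O(\sigma+\nu))$. This gives (b) and the rest of (c).

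The estimate for $Z$ follows from (c) and (R4). Also by (R4), both $z_y-Z$ and the logits of tokens absent from the prompt are $O(\gamma V^{-1/2})$, with derivatives $\tilde O(\gamma V^{-1/2})$. The other non-target logits are $\tilde O(\gamma/N+\varepsilon\zeta)=o(1)$, with derivatives $\tilde O(\gamma)$. The output probabilities therefore satisfy
$$1-p_y=R(Z)\big(1+\tilde O(nV^{-1/2})\big),\qquad p_v=O(R(Z)/V)\quad(v\ne y).\tag3$$
Since $\rho\ge\gamma R(\zeta)/N$, part (d) follows for large $C_0$. ∎

### A.3 Derivatives of the Target Logit

Let $\omega_j=1$ for $j\in X$ and $\omega_j=1/N$ otherwise. By Lemma 1, every attention matrix satisfies, entrywise,
$$A\omega=\tilde O(\omega),\qquad A^\top\omega=\tilde O(\omega),\qquad A^\top\mathbf 1=\tilde O(1).\tag4$$
Define $\|M\|=\sum_{j,i}(\omega_j+\omega_i)|M_{ji}|$. In this subsection $\delta$ denotes a first-order variation.

**Lemma 2.** *Vary the kernels of one head $g$, and let $\iota=\|\delta A^g\|$. Then*
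$$\delta Z=\gamma_g(y)\,\delta A^g_{Nj_*}+\tilde O(\zeta\iota).\tag5$$
*More precisely,*
$$\delta Z=\gamma_g(y)\,\delta A^g_{Nj_*}\big(1+\tilde O(\nu)\big)+\delta A^g_{j_*i_*}\sum_{h\succ g}\gamma_h(y)A^h_{Nj_*}\beta_{hg}(x)+\tilde O\big((\sigma+\nu+\hat a)\zeta\iota\big).\tag6$$
*The term $\hat a$ can be dropped if $g$ is in the first layer and row $N$ of $\delta A^g$ vanishes. In the clean model $\sigma$ may be replaced by $\varepsilon$.*

*Proof.* By (4), multiplying on either side by an attention matrix increases $\|\cdot\|$ by at most a factor $\tilde O(1)$. For $h\succ g$, let $d_j$ be the largest $\ell^1$ norm of row $j$ of $\delta T^S$ over paths below $h$. Then $\delta s^h_{jj'}=\tilde O(d_j+d_{j'})$, so
$$\delta A^h_{jj'}=A^h_{jj'}\,\tilde O\big(d_j+d_{j'}+(A^hd)_j\big),\qquad\|\delta A^h\|=\tilde O(\omega\cdot d).$$
Induction on the layer gives $\|\delta T^S\|=\tilde O(\iota)$ for all $S$. Hence the rows and columns of $\delta T^S$ indexed by $X$ have $\ell^1$ norm $\tilde O(\iota)$. Moreover $\delta A^h_{jj'}=\tilde O(\iota)A^h_{jj'}$ for $h\ne g$ and $j,j'\in X$.

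For $i\in X$, expand
$$\delta T^{hS}_{Ni}=\sum_l\delta A^h_{Nl}T^S_{li}+\sum_lA^h_{Nl}\,\delta T^S_{li}.$$
The second sum is $\tilde O(\nu\iota)$. So is the first if $i=j_*$ and $hS\ne(g)$, because column $j_*$ of $T^S$ is $\tilde O(\nu)$ for $S\neq\emptyset$. The first sum is also $\tilde O(\nu\iota)$ if row $N$ of $\delta A^g$ vanishes. Indeed, then $\delta A^h_{Nl}=\tilde O(\nu\iota)$ for $l\in X$, while $T^S_{li}=\tilde O(1/N)$ for $l\notin X$. Thus, for $i\in X$,
$$\delta T^S_{Ni}=\tilde O(\nu\iota)\quad\text{if }\big(i=j_*\text{ and }S\ne(g)\big)\text{ or }\delta A^g_{N\cdot}=0.\tag7$$
This proves (5). It also shows that paths of length at least two contribute $\tilde O(\varepsilon\zeta\iota)$ to $\delta Z$.

It remains to compute $\delta\log A^h_{Nj_*}=\delta s^h_{Nj_*}-\sum_jA^h_{Nj}\delta s^h_{Nj}$ for $h\succ g$. The part $K-K^\circ$ contributes $\tilde O(\sigma\iota)$. The part $K^\circ$ gives four kinds of terms, two from the average and two from the score at $j_*$.

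1. The term $\delta T^S_{N\cdot}K^\circ(T^{hS'}_{N\cdot})^\top$ is $\tilde O(\nu\iota)$ by (2).
2. The term $T^S_{N\cdot}K^\circ v^\top$, with $v=A^h_{N\cdot}\delta T^{S'}$, is $\tilde O(\nu\iota)$. For $S\ne\emptyset$ use $\|v\|_1=\tilde O(\iota)$. For $S=\emptyset$ use $v_i=\tilde O(\nu\iota)$ on $X$.
3. The term $\delta T^S_{N\cdot}K^\circ(T^{S'}_{j_*\cdot})^\top$ is $\tilde O\big(\iota/N+|\delta T^S_{Nj_*}|+\hat a\sum_{i\in X}|\delta T^S_{Ni}|\big)$, since column $j_*$ of $K^\circ$ has only its diagonal entry. We bound it using (7).
4. The term $T^S_{N\cdot}K^\circ(\delta T^{S'}_{j_*\cdot})^\top$ is $\tilde O(\nu\iota)$ for $S\ne\emptyset$. For $S=\emptyset$ it equals $W^{h,\emptyset,S'}_{xx}\,\delta T^{S'}_{j_*i_*}$.

In the last expression, $S'=(g)$ gives $\beta_{hg}(x)\delta A^g_{j_*i_*}$. For other $S'$, the entry $T^{S'}_{j_*i_*}$ is a sum of products of attention entries indexed by $\{i_*,j_*\}$. All these entries are $\tilde O(\hat a)$, and those of upper heads are $\tilde O(1/N)$. The variation is therefore $\tilde O(\hat a\iota)$, and it is $\tilde O(\iota/N)$ when $g$ is in the first layer.

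Multiplying by $\gamma_h(y)A^h_{Nj_*}$ and summing over $h$ gives (6). ∎

**Lemma 3.**

*(a) For the derivative in $\alpha_g$, we have $\iota=\tilde O(a_g)$, $\ \delta A^g_{N\cdot}=0$ and $\delta A^g_{j_*i_*}=A^g_{j_*i_*}(1-A^g_{j_*i_*})$.*

*(b) For the entry $(N,i_*)$ of $K^{h,\emptyset,(g)}$,*
$$\partial Z=\gamma_h(y)A^h_{Nj_*}A^g_{j_*i_*}+\tilde O\big(\zeta\nu_ha_g+\zeta k/N^2\big).$$

*(c) For any linked entry $(i,i')$ of a kernel $K^{g,S,S'}$ not covered by (a) or (b), we have $\iota=\tilde O(\omega_i/i)$ and*
$$\partial Z=\gamma_g(y)A^g_{Nj_*}T^S_{Ni}\big(T^{S'}_{j_*i'}-T^{gS'}_{Ni'}\big)\big(1+\tilde O(\nu)\big)+\tilde O\big((\sigma+\nu+\hat a)\zeta\omega_i/i\big).\tag8$$
*The first term is $\tilde O(\zeta\nu\omega_i)$. For entries containing a $\beta$, it vanishes unless $i=i'=N$, where it is $\tilde O(\zeta/N^2)$. In the clean model $\sigma$ may be replaced by $\varepsilon$.*

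*Proof.* Varying the entry $(i,i')$ of $K^{g,S,S'}$ gives
$$\delta A^g_{jj'}=A^g_{jj'}\,T^S_{ji}\,\big(T^{S'}_{j'i'}-T^{gS'}_{ji'}\big).\tag9$$

(a) Only even rows vary, and $\iota=\sum_{j\text{ even}}\tilde O(\omega_jA^g_{j,j-1})=\tilde O(a_g)$.

(b) Only row $N$ varies, and $\iota=O(T^{(h,g)}_{Ni_*})=\tilde O(\nu_ha_g+k/N^2)$. Apply (5).

(c) Since the entries of (a) are excluded, $T^{gS'}_{ji'}=\tilde O(1/i)$ whenever $j<N$ and $T^S_{ji}\ne0$.

If $i\notin X$, then $i'\notin X$ and this bound also holds for $j=N$. In addition $T^{S'}_{j'i'}=\tilde O(1/N)$ for $j'\in X$. So (9) and (4) give $\iota=\sum_jT^S_{ji}\,\tilde O(\omega_j/i)=\tilde O(\omega_i/i)$.

If $i\in X$, then $\iota\le4\sum_jT^S_{ji}T^{gS'}_{ji'}$, and the rows $j<N$ contribute $\tilde O(1/N)$. Row $N$ contributes $\tilde O(\nu^2)=\tilde O(1/N)$ if $S\ne\emptyset$. It contributes $\tilde O(1/N)$ if $S=\emptyset$, because (b) is excluded.

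Next, $\delta A^g_{j_*i_*}=\tilde O(\hat a\,\omega_i/i)$. By the preceding bounds, the only term to check is $A^g_{j_*i_*}T^S_{j_*i}T^{S'}_{i_*i'}$ with $i\in X$. It vanishes if $S=S'=\emptyset$. Otherwise $g$ is upper, and the term is $\tilde O(1/N)\cdot\tilde O(\hat a)$. Now (6) gives (8), and the bounds on its first term follow from Lemma 1. ∎

### A.4 Reduced Equations

Put $\xi=\nu+\bar\sigma\zeta$ and $R^+=R(\zeta)+\langle R(\zeta)\rangle$.

**Lemma 4.** *At regular weights,*
$$\dot\beta_{hg}(x)=a_g\rho_h(x)\big[1+\tilde O(\theta+\xi(x)+\chi_g)\big]+\tilde O\big((\theta+\hat\nu+\hat a)\rho^+(x)/N\big)+\eta_{hg}(x),\tag{10}$$
$$\dot\alpha_g=a_g\Big[(1-a_g)\sum_{h\succ g}\langle\rho_h\beta_{hg}\rangle+\tilde O\big((\theta+\hat\xi+\chi_g)\langle\rho\rangle\big)\Big]+\eta_g.\tag{11}$$
*These hold in a **coarse form**, with $\theta=\bar\sigma$ and $\eta=0$, and in a **fine form**, with $\theta=\varepsilon$ and $\langle|\eta_{hg}|\rangle,|\eta_g|\le n^{-10}\gamma$. Furthermore,*
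$$\dot U^S_{yy}=\big(1+O(n^{-10})\big)\,\mathbb E\big[R(Z)T^S_{Nj_*}\mid y\big]+O\big(NR^+(y)/V\big),\qquad \mathbb E A^h_{Nj_*}=\langle\nu_h\rangle\big(1+\tilde O(\sigma^2+k/n+\hat\nu)\big).\tag{12}$$
*For $v\ne v'$, we have $\dot U_{vv'}=O(NR^+(v')/V)$ and $\dot W_{vv'}=\tilde O\big(N^2\gamma(R^+(v)+R^+(v'))/V\big)$.*

The coarse form has errors larger than the gaps that decide the races. The fine form brings the errors below those gaps.

*Proof.* Condition on $q$. Each position $i\le2n$ holds a given token $v$ with probability $1/V$. The velocity of a diagonal weight of $v$ is therefore $\sum_i\mathbb E[-\partial\ell\mid w_i=v]$. For $i\ne i_*$ the query is uniform on the other tokens, so $\rho$ averages to $O(\langle\rho\rangle)$.

The coarse form now follows from Lemmas 1–3, using $\sum_i\omega_i/i=\tilde O(1/N)$ and $|R'|\le R$. The velocities of $U$ follow from (3). For $\dot W_{vv'}$, use $\partial\ell=\tilde O(\gamma R(\zeta))$ and the fact that two given positions hold $v,v'$ with probability $O(V^{-2})$.

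*The clean model.* Here the same computation gives (10) and (11) with $\theta=\varepsilon$ and $\eta=0$. Indeed, $R(Z)=R(\zeta)(1+\tilde O(\xi))$, and the factor $\gamma_h(y)$ averages over $y$ to $\gamma(1+O(\varepsilon))$.

*Second-order effects of $\Xi$.* Let $F$ be $R(Z)\partial Z$, where the derivative is taken in an $\alpha$ or in a kernel entry containing a $\beta$. Replace every $\Xi$ by $r\Xi$, with $r$ complex and $|r|\le(\Lambda^C\sigma)^{-1}$.

For large $C$, induction on the layer shows that each attention entry equals its clean value times $1+O(\Lambda^{-C/2})$. So $Z$ moves by at most $\frac12$, and $F$ is holomorphic in $r$. The bound (5) and the bounds on $\iota$ use only moduli of entries, so they hold throughout this disc. In the three cases of Lemma 3 they give
$$\sup|F|=\tilde O(a_g\rho),\qquad \tilde O(a_g\rho_h+\rho/N),\qquad\tilde O(\rho\,\omega_i/i).$$
Cauchy's estimate yields $F(1)=F(0)+F'(0)+\tilde O(\sigma^2\sup|F|)$. The last term fits within the errors of the fine form.

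*First-order effects of $\Xi$.* The derivative $F'(0)$ is a linear combination of the entries $\Xi_{w_iw_{i'}}$. Let $\vartheta(v)$ list the diagonal entries at $v$ of all the matrices $W$ and $U/\gamma$. The coefficients depend on the prompt only through $q$ and $\vartheta(w_1),\dots,\vartheta(w_{2n})$. They are bounded by $\gamma n^C$ and are $\gamma n^C$-Lipschitz in these vectors, because the softmax and $R$ have bounded derivatives. Both $C$ and the dimension of $\vartheta$ depend only on $L,H$.

Partition the vocabulary into $n^{O(1)}$ cells on which $\vartheta$ varies by at most $n^{-C-20}$. In $\mathbb E[F'(0)\mid w_i=v]$, replace each $\vartheta$ by a representative of its cell, and sample the tokens with replacement. For large $C_0$ this costs at most $\gamma n^{-12}$. What remains is a sum of $n^{O(1)}$ terms, with coefficients at most $\gamma n^{O(1)}$, of the forms
$$V^{-2}\,\mathbf 1_I^\top\Xi\mathbf 1_J,\qquad V^{-1}(\Xi\mathbf 1_I)_v,\qquad V^{-1}(\Xi^\top\mathbf 1_I)_v,$$
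where $I,J$ are cells. Averaged over $v$, each has absolute value at most $\|\Xi\|_{\rm op}/V=O(V^{-1/2})$. This bound holds for every partition, so it does not matter that the cells depend on $\Xi$ through training.

Taking $C_0$ large proves the fine form. The same argument with $F=A^h_{Nj_*}$, without the factor $\gamma$, proves the second part of (12). ∎

### A.5 The Race between Previous-Token Heads

The initial weights are regular. By Lemma 4, $\dot U(0)$ satisfies (R4) strictly, so the weights remain regular for small $\tau>0$. In A.5 and A.6 we work up to the first exit from the regular region, or up to $\tau=n^{C_1}$ if that comes sooner. We will show that (R1)–(R5) hold strictly, so that no exit occurs.

Let $\tau_0$ be the first time at which $\hat a=n^{-c}$. In this subsection $\tau\le\tau_0$. Then $\nu_h=N^{-1}(1+\tilde O(\hat a))$, $\zeta=\tilde O(n^{-1/2})$, $R=1-O(1/V)$ and $\hat\xi\le\varepsilon$. By (12), $\gamma=(1+o(1))\tau/N$. We use the clock
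$$G=\int_0^\tau\frac\gamma{N^2}\,d\tau=(1+o(1))\frac{\tau^2}{2N^3}.$$

**Solving the race.** Let $m_g$ be the number of heads above $g$, and put $B_g=\sum_{h\succ g}\langle\beta_{hg}\rangle$. The fine form gives
$$\frac{dB_g}{dG}=m_ge^{\alpha_g}\big(1+\tilde O(\varepsilon+\hat a)\big),\qquad\frac{d\alpha_g}{dG}=e^{\alpha_g}\big(B_g+\tilde O(\varepsilon+\hat a)\big).$$
By (R1) and (R2), both $G$ and $\int e^{\alpha_g}dG$ are $\tilde O(1)$. Hence $\int\hat a\,dG=\tilde O(1/N)$, and $\alpha_g=o(1)$ in the last layer. In the other layers $B_g$ increases from $O(\varepsilon)$, and dividing the two equations gives
$$\alpha_g=\alpha_g(0)+\frac{B_g^2}{2m_g}+\tilde O\Big(\varepsilon+\sup_{[0,\tau]}\hat a\Big).$$
So every $\alpha_g$ is nondecreasing up to $o(1)$, and the supremum is at most $2\hat a$.

Set $\Psi_g(B)=m_g^{-1}\int_B^\infty e^{-b^2/(2m_g)}db$. Then $d\Psi_g(B_g)/dG=-e^{\alpha_g(0)}(1+\tilde O(\varepsilon+\hat a))$, so
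$$\Psi_g(B_g)=\sqrt{\pi/(2m_g)}-e^{\alpha_g(0)}G+\tilde O(\varepsilon),\qquad e^{\alpha_g}=O\big(1/\Psi_g(B_g)\big).\tag{13}$$
Positivity of $\Psi_{g_*}$ gives $G\le e^{-\alpha_{g_*}(0)}\sqrt{\pi/(2m)}+\tilde O(\varepsilon)$. We insert this bound into (13) for the other heads. In a middle layer $m_g<m$, so $\alpha_g=O(1)$. For a first-layer head $g\ne g_*$, the initial gap gives $\Psi_g\gtrsim\sigma/\log n$, so $a_g=O(\log n/(N\sigma))=o(a')$.

Only $g_*$ can therefore reach $n^{-c}$. When it does, $B_{g_*}\asymp\sqrt{\log n}$ and $\Psi_{g_*}=o(1)$. Consequently
$$\tau_0=(1+o(1))\,t_*/V,\qquad\gamma_0:=\gamma(\tau_0)\asymp\sqrt n.\tag{14}$$
For individual tokens, the coarse form and $\int\hat a\,dG=\tilde O(1/N)$ give
$$\beta_{hg}(x)=\int_0^Ge^{\alpha_g}dG+\tilde O\Big(\bar\sigma+\sup_{[0,\tau]}a_g\Big)=\frac{B_g}{m_g}+o(1)=O(\sqrt{\log n}).\tag{15}$$

**Output weights.** By (13), $\hat a=O(1/N)$ while $G\le\frac12\sqrt{\pi/(2m)}$, and afterwards $\gamma\asymp\sqrt n$. Hence $\int_0^\tau\hat a\,d\tau=\tilde O(\tau/N)$. Integrating (12) gives
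$$\gamma_h(y)=\tfrac\tau N\big(1+\tilde O(\sigma)\big),\qquad\langle\gamma_h\rangle=\tfrac\tau N\big(1+\tilde O(\sigma^2+k/n)\big),\qquad U^S_{yy}=\tilde O(\gamma k/n)\quad(|S|\ge2).$$
The remaining entries of $U$ are $O(N^2\gamma/V)$. Thus (R4) holds strictly.

**Auxiliary weights.** We have $(\zeta/N)\,d\tau=O(dG)$, so the error term in (8) moves each auxiliary weight by $o(1)$. When $S=S'=\emptyset$, the first term in (8) is nonpositive, so these weights are at most $o(1)$. The score estimates in the proof of Lemma 1 then give $A^h_{Ni}\le2/N$ for all $i$. They also give $A^h_{ji}\le2/j$ for $j\ge\sqrt n$ and $i$ outside the block of $j$.

Column $i\ge\sqrt n$ of an attention matrix therefore has sum $O(l_i)$, where $l_i=1+\log(N/i)$. By induction on the length of the path, $T^S_{Ni}=O(l_i^L/N)$ for $S\ne\emptyset$, and $T^S_{j_*i}=O(l_i^L/N)$ for $i\notin X$. Also $T^S_{j_*i_*}=\tilde O(\hat a/N)$ for $|S|\ge2$.

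The first term in (8) is thus $O(\zeta/N)$ for $i\in X$, $\ O(\zeta l_i^{2L}/N^2)$ for the other $i>2\sqrt n$, and $\tilde O(\zeta/N^2)$ for $i\le2\sqrt n$. These bounds sum to $O(\zeta/N)$. As $G=O(1)$, all auxiliary weights remain $O(1)$.

### A.6 The Race between Induction Heads

Write $a=a_{g_*}$ and $\alpha=\alpha_{g_*}$. From now on $h$ ranges over upper heads.

**The other weights freeze.** Consider $\tau\ge\tau_0$, for as long as $a\ge n^{-c}/2$ and $\gamma\ge\gamma_0/2$. The coarse form reads
$$\dot\beta_h(x)=\big(1+\tilde O(n^{-c})\big)\,a\rho_h(x)+\tilde O(\rho^+(x)/N).$$
We have $\sum_h\rho_h\gtrsim\rho$ by (R3), and $|\beta_h|\le\Lambda$. Sum over $h$ and integrate, first on average over $x$ and then for each $x$. This gives
$$\int_{\tau_0}a\rho^+(x)\,d\tau=\tilde O(1),\qquad\int_{\tau_0}\rho^+(x)\,d\tau=\tilde O(n^c).\tag{16}$$
So $\beta_h(x)$ is nondecreasing up to $o(1)$, and it stays positive by (15). By (11) and (16), $\alpha$ is also nondecreasing up to $o(1)$. Moreover $\alpha\le2\log N+o(1)$, because $1-a\le1/N$ whenever $\alpha\ge2\log N$.

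Lemmas 3 and 4, together with (16), bound the total movement of the other weights after $\tau_0$:

- Auxiliary weights move by $\tilde O(n^{c-1/2})$.
- For $g\ne g_*$, the weights $\alpha_g$ and $\beta_{hg}(x)$ move by $\tilde O(n^ca')$.
- The entries $U^S_{yy}$ with $S\ne\emptyset$ move by $\tilde O(n^{c-1}\gamma_0)$.

The two provisional conditions therefore persist. Since $R(\zeta)\le N\rho/\gamma$, we also have $\int_0R^+d\tau\le n^2$. Over the whole trajectory, the remaining entries of $U$ and $W$ thus move by $\tilde O(n^5/V)$. All regularity conditions now hold strictly, except possibly the upper bounds on $\beta_h$ and $b_h$.

**A common equation.** Apply (15) and the movement bounds to the heads $g\ne g_*$. Those in the first layer contribute to $b_h(x)$ a common amount, up to $\tilde O(a'\bar\sigma+n^ca'^2)$. The upper ones contribute $\tilde O(1/N)$. Hence, at all times,
$$b_h(x)=a\beta_h(x)+b^\circ(\tau)+\tilde O(\varepsilon),\tag{17}$$
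where $b^\circ=\tilde O(a')$ does not depend on $h$ or $x$. Put $u_h(x)=e^{-\beta_h(x)}\le2$ and $f=a\gamma e^{b^\circ}/N$, and define $E_h(x)$ by
$$\dot u_h(x)=-f\,R(\zeta(x))\,u_h(x)^{1-a}+E_h(x).\tag{18}$$

We estimate $E_h$ from (10). By A.5 and (16), $\int_0a\rho\,d\tau=\tilde O(1)$. Since $fR(\zeta)=O(a\rho/(N\nu))$, it follows that
$$\int_0fR(\zeta)\,d\tau=\tilde O(1),\qquad\int_0fR(\zeta)\,\xi\,d\tau=\tilde O\big(1/N+\bar\sigma n^{-1/2}\big)\le\varepsilon.\tag{19}$$
The additive $\tilde O$ term of (10) integrates to $\tilde O(\theta)$ before $\tau_0$ and to $\tilde O(n^{c-1})$ afterwards. The coarse form therefore gives
$$\int_0|E_h(x)|\,d\tau=\tilde O(\bar\sigma)\quad\text{for every }h,x.\tag{20}$$

We will use the following *comparison principle*. If two functions solve $\dot u=-\varphi(\tau,u)+E$ with the same $\varphi$, nondecreasing in $u$, then their distance is at most their initial distance plus their two integrated absolute errors.

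**The previous-token head saturates.** Let $\tau_1>\tau_0$ be the first time at which some $\beta_h(x)$ equals $\log\Lambda$. Before $\tau_1$, we have $R(\zeta)=1-O(1/V)$ and $u_h\ge1/\Lambda$. By comparison, all the $\beta_h(x)$ then agree up to $\tilde O(\bar\sigma)$. We claim that
$$1-a=O\big((\log n)^{-3/2}\big)\qquad\text{for }\tau\ge\tau_1.\tag{21}$$

If $1-a\le1/\Lambda$ at some time before $\tau_1$, this follows from the near-monotonicity of $\alpha$. Otherwise, (10), (11) and (16) show that
$$\alpha+\frac{e^\alpha}N-\frac12\sum_h\langle\beta_h^2\rangle$$
changes by $o(1)$ on $[\tau_0,\tau_1]$. It is $O(\log n)$ at $\tau_0$. Hence $e^\alpha/N=(m/2+o(1))(\log n)^{3/2}$ at $\tau_1$, which proves (21).

**The trajectory stays regular.** After $\tau_1$, (R3) gives $\beta_h=O(\log n)$, so $u_h^{1-a}=1+o(1)$ by (21). Thus
$$\zeta(x)=(1+o(1))\,\frac{\gamma_0}N\sum_h\frac1{u_h(x)}.\tag{22}$$
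In particular $\zeta(x)$ is nondecreasing up to a factor $1+o(1)$.

Whenever $\zeta(x)\ge(2C_1+2)\log n$, we have $\rho(x)\le n^{-C_1-1}$. During all such times together, $\beta_h(x)$ grows by $o(1)$. Therefore $\zeta(x)=O(\log n)$, and both $\beta_h$ and $b_h$ are at most $\frac12\log n+O(\log\log n)$. The last regularity conditions hold strictly, so the trajectory is regular on $[0,n^{C_1}]$.

### A.7 Proofs of the Theorems

**Proof of Theorem 1.** Before $\tau_0$ we have $\zeta=o(1)$. The claim for early times follows from (14) and Lemma 1(d).

After $\tau_0$ we have $f\gtrsim n^{-1/2-c}$. By (19), the inequality $R(\zeta(x))\ge n^{-1/4}$ cannot hold throughout $[\tau_0,\tau_0+n]$. When it fails, we are past $\tau_1$. Since $\log V=O(\log n)$, the near-monotonicity of $\zeta$ gives
$$\log V+\tfrac15\log n\le\zeta(x)=O(\log n)\qquad\text{for all }x\text{ and all }\tau\ge\tau_0+n.\tag{23}$$
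So the loss is $o(1)$ at late times. The claims about attention follow from (21), (R5) and Lemma 1(c). ∎

**Proof of Theorem 2.** The shares of the heads are part of the initialization event.

We first improve (20) on average. When $\zeta(x)\ge1$ we have $\bar\sigma\le\xi(x)$, so the coarse relative error is covered by (19). Such times come after $\tau_0$, so the additive error integrates to $\tilde O(n^{c-1})$. When $\zeta(x)<1$ we use the fine form. By (23) this happens only for $\tau\le n^2$, so the terms $\eta$ are negligible on average. Hence $\langle\int|E_h|\,d\tau\rangle=\tilde O(\varepsilon)$.

By Markov's inequality, all but $o(V)$ tokens satisfy $\sum_h\int|E_h(x)|\,d\tau\le n^{-c/2}\sigma$ and have an initial gap of at least $\sigma/\log n$. Fix such a token and a head $h\ne h(x)$, and put $\Delta=u_h(x)-u_{h(x)}(x)$. By (18) and the mean value theorem,
$$\dot\Delta=-\psi\Delta+E_h-E_{h(x)},\qquad 0\le\psi\le2(1-a)\,a\sum_{h'}\rho_{h'}(x).$$
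By (10), the integral of $a\rho_{h'}$ is $O(\log\Lambda)$ before $\tau_1$ and $O(\log n)$ afterwards. With (21), this gives $\int\psi\,d\tau=O(\log\Lambda)$. At all times, therefore,
$$\Lambda^{-C}\Delta(0)-n^{-c/2}\sigma\ \le\ \Delta\ \le\ \Delta(0)+n^{-c/2}\sigma,$$
so $\Delta=n^{-\kappa+o(1)}$.

At late times, (22) and (23) give $\sum_h1/u_h=n^{1/2+o(1)}$. Since $\kappa<\frac12$, we conclude that $u_{h(x)}=n^{-1/2+o(1)}$ and that $u_h=n^{-\kappa+o(1)}$ for the other heads.

Consequently, the heads other than $h(x)$ contribute $o(1)$ to $\zeta(x)$. Both modifications in the theorem preserve (R1)–(R4). Modification (a) makes $\zeta(x)=o(1)$. Modification (b) changes $b_{h(x)}(x)$ by $\tilde O(a')$, and hence changes $\zeta(x)$ by $o(1)$. Lemma 1(d) completes the proof. ∎

**Proof of Theorem 3.** The projection leaves $\gamma$ and the scalars unchanged and preserves (R1)–(R4). So Lemma 1(d) applies to the projected model.

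(a) All the $\beta_h(x)$ are $O(\log n)$, so Theorem 2 gives
$$\langle\beta_h\rangle=\Big(\frac12-\Big(1-\frac1m\Big)\Big(\frac12-\kappa\Big)+o(1)\Big)\log n .$$
The projected model therefore has $\zeta=n^{-(1-1/m)(1/2-\kappa)+o(1)}=o(1)$, and its loss is $\log V+o(1)$.

(b) For a fixed $x$, comparison in (18) gives $u_h(x)-u_{h'}(x)=\tilde O(\bar\sigma)$. Since $1/u_h=\tilde O(\sqrt n)$, equation (17) yields
$$\zeta(x)=\tilde\zeta(u_h(x))\big(1+\tilde O(\bar\sigma\sqrt n)\big),\qquad\tilde\zeta(u)=\frac\gamma N\big(H+me^{b^\circ}u^{-a}\big).$$
Replacing $R(\zeta(x))$ by $R(\tilde\zeta(u_h(x)))$ in (18) adds an error $\tilde O(\bar\sigma\sqrt n\,f\rho)=\tilde O(\bar\sigma a\rho)$, whose integral is $\tilde O(\bar\sigma)$.

The function $fR(\tilde\zeta(u))u^{1-a}$ is nondecreasing in $u$, and it is the same for all heads and tokens. By comparison, all the $u_h(x)$ agree up to $\tilde O(\bar\sigma)$. Hence all the $\beta_h(x)$ agree up to $\tilde O(\bar\sigma\sqrt n)=\tilde O(n^{-c})$.

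By (17), the projection changes each $b_h(x)$ by $\tilde O(n^{-c})$. It therefore changes $\zeta(x)=O(\log n)$ by $o(1)$, and the loss by $o(1)$. ∎
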